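# AN EXACT CONDITION FOR FDR CONTROL BY CLUSTER-ADAPTIVE LBORD WITH SLOWLY DECAYING LEVELS

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Abstract
2. Introduction
3. Preliminaries: LBORD and Later Methods
4. Formalization of the Problem
5. Cluster-Adaptive LBORD
6. Rate-Adaptive Testing
7. Numerical Study
8. Comparison with Budget Methods
9. Discussion
10. Conclusion
11. Acknowledgement

References

## 1. Abstract

The Cluster-Adaptive LBORD method of Chen and Wang raises its test level after $r$ consecutive rejections. We determine when it controls the false discovery rate (FDR). Assume that the set of nulls is nonrandom, the null p-values are valid given past decisions, the raised level is at least $\beta_1$, and the spending sequence satisfies $\beta_{j+1}/\beta_j\ge\alpha/(1-\alpha)$. Then the FDR is controlled at every discovery if and only if two explicit inequalities hold. The condition of Chen and Wang is neither necessary nor sufficient.

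For independent p-values, the same inequalities characterize control at fixed times, provided that the levels available before the first discovery sum to at most $\alpha(1-\alpha)$. The valid region includes rules that the conditions of generalized alpha-investing, SAFFRON and ADDIS cannot certify. We also give a second method, which controls the FDR at every discovery under arbitrary dependence.

## 2. Introduction

Signals in a data stream often arrive together. A fault in a production line, for example, affects many consecutive batches. A string of rejections is then a reason to test the next hypothesis more liberally. The danger is that the string continues after the signals have stopped.

This paper asks two questions:

1. How far can the level be raised inside a string of rejections?
2. What remains possible when the dependence between p-values is unrestricted?

Theorem 5.5 answers the first, under the assumptions in the abstract. Only two signal patterns have to be checked: isolated signals, and isolated clusters of exactly $r$ signals. No other pattern is worse, whatever the distribution of the non-null p-values. To our knowledge, no such characterization was known.

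The standard proofs for rules of this kind keep an account, called wealth, that is computed from the observed data. Such an account also protects against an opponent who decides where the nulls are while watching the test. Our account depends on the distance to the next signal. The method never needs this distance, but using it in the proof gives a larger valid region. Section 8 proves that the usual accounts cannot reach this region.

Theorem 6.2 addresses the second question, for the FDR at discoveries.

## 3. Preliminaries: LBORD and Later Methods

Let $\tau_i$ be the time of the last rejection before $i$, with $\tau_i=0$ if there is none. LBORD, called LORD in [2], tests at level $\alpha_i=\beta_{i-\tau_i}$, where $\sum_j\beta_j=\alpha$. For independent p-values it controls the FDR at each discovery [2, Theorem 2.4].

Chen and Wang [1] switch to the level $m\alpha$ after $r$ consecutive rejections. Their Theorem 5.4 asserts the same control when

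$$r\ge\frac{m\alpha}{(\alpha-\beta_1)(1-m\alpha)^2}.\tag{3.1}$$

The closest general results are those for alpha-investing [3], its generalization [4, 5, 6], SAFFRON [7] and ADDIS [8]. They give sufficient conditions, all of which imply a budget in the sense of Definition 4.3.

Under arbitrary dependence, fixed-time control is available from a corrected LOND rule [2, Theorem 2.7] and from online closure methods [9]. Grandhi et al. [10] pass levels along consecutive rejections, for a known finite horizon.

## 4. Formalization of the Problem

The set of nulls is unknown but nonrandom. The other hypotheses are called signals. Put $X_i=\mathbf 1\{p_i\le\alpha_i\}$. Let $R_n$ and $V_n$ count the rejections and the false rejections up to time $n\le\infty$. Let $T_k\le\infty$ be the time of the $k$-th rejection.

**Definition 4.1** (Error rates). The FDR at the $k$-th discovery and the FDR at time $n$ are

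$$FDR(k)=\frac{E[V_{T_k}]}{k},\qquad FDR_n=E\left[\frac{V_n}{R_n\vee1}\right].$$

The first is the criterion of [1, 2], except that we also count errors on $\{T_k=\infty\}$. This only strengthens our upper bounds.

**Definition 4.2** (Validity). We use three assumptions, each imposed on every null $i$.

- **(M)** $P(p_i\le x)\le x$ for all $x\in[0,1]$.
- **(C)** $P(X_i=1\mid X_1,\dots,X_{i-1})\le\alpha_i$.
- **(I)** (M) holds, and $p_i$ is independent of the vector of all other p-values.

**Definition 4.3** (Budget). A method *has a budget at level $\alpha$* if there are a constant $w$ and measurable charges $C_i(p_1,\dots,p_i)\ge0$ such that, for every input and all $i,n$,

$$\int_0^1C_i\,dp_i\ge\alpha_i,\qquad\sum_{i\le n}C_i\le w+\alpha R_n.$$

**Examples 4.4.** Generalized alpha-investing, in the form of [6], keeps a nonnegative wealth. It pays $\phi_i\ge0$ for test $i$ and earns $\psi_i\le\min\{\phi_i+\alpha,\ \phi_i/\alpha_i+\alpha-1\}$ on rejection. It has the budget $C_i=\phi_i+(\alpha-\psi_i)X_i$.

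LORD++, SAFFRON and ADDIS have budgets $C_i=\alpha_i\mathbf 1\{p_i\in J_i\}/|J_i|$, where $J_i$ is an interval chosen before $p_i$ is seen.

## 5. Cluster-Adaptive LBORD

### 5.1. Definition.

We add two optional parameters to the method of [1]. The parameter $\delta$ lets the level keep growing inside a cluster, and $\eta$ scales the levels before the first discovery.

**Definition 5.1.** Take a summable sequence $1>\beta_1\ge\beta_2\ge\dots>0$ and write $b=\beta_1$. Take an integer $r\ge1$, a level $a\in[b,1)$, and numbers $\delta\in[0,1)$ and $\eta\in(0,1]$. Put $A=a/(1-a)$ and $B=b/(1-b)$. Define $a_c$ by

$$a_c=b\quad(1\le c<r),\qquad \frac{a_c}{1-a_c}=A+\delta(c-r)\quad(c\ge r).$$

Let $c_{i-1}$ be the number of consecutive rejections ending at $i-1$. The method uses

$$\alpha_i=\begin{cases}\eta\beta_i&\text{if }\tau_i=0,\\ \beta_{i-\tau_i}&\text{if }\tau_i\ge1\text{ and }c_{i-1}=0,\\ a_{c_{i-1}}&\text{if }c_{i-1}\ge1.\end{cases}$$

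The method of [1] is the case $a=m\alpha$, $\delta=0$, $\eta=1$. We do not require $\sum_j\beta_j=\alpha$.

With $\bar A=A/(1-\delta)$, set

$$u_c=\begin{cases}B+b^{r-c}(\bar A-B)&\text{if }1\le c\le r,\\ \bar A+(c-r)\delta/(1-\delta)&\text{if }c\ge r,\end{cases}\tag{5.2}$$

$$q=1-\prod_{j\ge2}(1-\beta_j),\qquad K=\frac{1+u_1}{1-q},\qquad M_c=u_c+qK.\tag{5.3}$$

Note that $K=1+M_1$. Also put $M_0=K\big(1-\prod_{j\ge1}(1-\eta\beta_j)\big)$.

**Lemma 5.4.** *Suppose that the current run of rejections has length $c\ge1$ and that all later p-values are independent uniforms. The expected number of later rejections is $M_c$.*

*Proof.* Substitution gives $u_c=a_c(1+u_{c+1})$. Iterating,

$$u_c=\sum_{l=c}^na_c\cdots a_l+a_c\cdots a_n\,u_{n+1}.$$

If $\delta=0$, the last term vanishes geometrically. If $\delta>0$, the product is $O(n^{-1/\delta})$ and $u_{n+1}=O(n)$, so it again vanishes. Hence $u_c$ is the expected remaining length of the run.

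After a run ends, another starts with probability $q$, and its expected length is $1+u_1$. Later runs therefore contribute $q(1+u_1)/(1-q)=qK$. □

### 5.2. FDR control.

**Theorem 5.5.** *Let $0<\alpha<1$ and $\theta=\alpha/(1-\alpha)$. In Definition 5.1, assume that $\delta\le\alpha$ and*

$$\beta_{j+1}\ge\theta\beta_j\quad\text{for all }j\ge1.\tag{5.6}$$

*The following are equivalent.*

- *(i) $M_1\le\theta$ and $M_r\le r\theta$.*
- *(ii) $FDR(k)\le\alpha$ for all $k$, whenever (C) holds.*
- *(iii) $FDR(k)\le\alpha$ for all $k$, whenever the p-values are independent and the nulls are uniform.*

*If (i) and (I) hold, then $FDR_n\le\max\{\alpha,M_0\}\le\alpha/(1-\alpha)$ for all $n$. If $\eta\sum_j\beta_j\le\alpha(1-\alpha)$, then (i) is also equivalent to*

- *(iv) $FDR_n\le\alpha$ for all $n$, whenever (I) holds.*

**Remark 5.7.** Condition (5.6) holds for $\beta_j\propto j^{-2}$ when $\alpha\le0.2$. It holds for the sequence $\beta_j\propto\log(j\vee2)/(je^{\sqrt{\log j}})$ of [5] when $\alpha\le0.17$. If $\sum_j\beta_j=\alpha$, the choice $\eta=1-\alpha$ suffices for (iv).

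*Proof.* Clearly (ii) implies (iii). We first show that each of (iii) and (iv) implies (i), and then prove the upper bounds.

**Necessity.** Fix $c\in\{1,r\}$. Repeat the following block independently: $c$ signals with p-value 0, then $L$ independent uniform nulls, then one signal with p-value 1.

Each block yields $c$ true rejections and ends with an acceptance. The numbers of false rejections in the blocks are i.i.d. By Lemma 5.4, their mean $\mu_L$ increases to $M_c$ as $L\to\infty$. Every $T_k$ is finite. The strong law and bounded convergence give

$$\lim_{k\to\infty}FDR(k)=\lim_{n\to\infty}FDR_n=\frac{\mu_L}{c+\mu_L}.\tag{5.8}$$

If $M_c>c\theta$, this exceeds $\alpha$ for large $L$. From now on, assume (i).

**States.** Just after a rejection, the method is in a *run state* $c\ge1$, the current run length. Otherwise it is in a *waiting state* $\ell=(\ell_0,\ell_1,\dots)$, the list of levels it will use until its next rejection. This list is a tail of $(\eta\beta_1,\eta\beta_2,\dots)$ or of $g=(\beta_2,\beta_3,\dots)$.

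Write $\lambda(s)$ for the level in state $s$. Write $s^+$ and $s^-$ for the next state after a rejection and after an acceptance. Thus

$$c^+=c+1,\quad c^-=g,\quad\ell^+=1,\quad\ell^-=(\ell_1,\ell_2,\dots).$$

For a function $f$ of the state, put $Qf(s)=\lambda(s)f(s^+)+(1-\lambda(s))f(s^-)$. Define

$$\Pi(\ell)=\prod_{j\ge0}(1-\ell_j),\qquad M(\ell)=K(1-\Pi(\ell)),\qquad M(c)=M_c.$$

The identities $K=1+M_1$ and $u_c=a_c(1+u_{c+1})$ give

$$M=\lambda+QM.\tag{5.9}$$

Since $u_1\ge B$, every waiting state satisfies

$$K\Pi(\ell)\ge K(1-b)(1-q)=(1+u_1)(1-b)\ge1.\tag{5.10}$$

Consequently $0\le M(\ell^-)\le M(\ell)\le M_1\le M_2\le\cdots$. In particular $M_0\le M_1$. We also have $B\le M_1\le\theta$.

**A correction for approaching signals.** Define

$$N(\ell)=M(\ell^-),\qquad N(c)=\min\{\theta c,\ M_{c\vee r}\},\qquad\Gamma=N-M.$$

By (5.2), $M_c$ is convex on $\{1,\dots,r\}$. Beyond $r$ its increments equal $\delta/(1-\delta)\le\theta$. So (i) gives $M_c\le\theta c$ for every $c$. Both sequences in the minimum defining $N(c)$ have increments in $[0,\theta]$. Hence

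$$M_c\le N(c)\le\theta c,\qquad0\le N(c+1)-N(c)\le\theta.\tag{5.11}$$

It follows that $\Gamma(c)\ge0$, with equality for $c\ge r$. It also follows that $\Gamma(c+1)\le\Gamma(c)+\theta$ and $\Gamma(1)\le\theta-B$. On waiting states,

$$\Gamma(\ell)=-K\Pi(\ell)\frac{\ell_0}{1-\ell_0}\le0.$$

The key inequality is

$$Q\Gamma\le b\,\Gamma.\tag{5.12}$$

To prove it in a waiting state, use $\ell_0\le b$, (5.6) and (5.10):

$$b\Gamma(\ell)-(1-\ell_0)\Gamma(\ell^-)=K\Pi(\ell)\left(\frac{\ell_1}{1-\ell_1}-\frac{b\ell_0}{1-\ell_0}\right)\ge(\theta-B)\ell_0\ge\ell_0\Gamma(1).$$

In a run state $c<r$, (5.10) gives $(1-b)\Gamma(g)\le-\beta_2$. Therefore

$$Q\Gamma(c)\le b\Gamma(c)+b\theta-\beta_2\le b\Gamma(c).$$

In a run state $c\ge r$, we have $Q\Gamma(c)=(1-a_c)\Gamma(g)\le0=b\Gamma(c)$. This proves (5.12).

For integers $d\ge0$, put

$$U_d=M+b^d\Gamma=(1-b^d)M+b^dN\ge0.$$

By (5.9) and (5.12),

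$$\lambda+QU_d\le U_{d+1}.\tag{5.13}$$

**Charges.** Fix a horizon $n$. Let $d_i$ be the number of consecutive nulls starting at $i+1$, counting only indices up to $n$. These numbers are nonrandom. Let $s_i$ be the state after test $i$, and let $s_0$ be the initial state. Set

$$W_i=(1-\alpha)U_{d_i}(s_i),\qquad C_i=W_{i-1}-W_i+\alpha X_i.$$

Given the earlier decisions, $C_i$ takes a value $C_i^+$ on rejection and a value $C_i^-$ on acceptance. We always have $C_i^-\ge0$, because $U_{d'}(s^-)\le M(s^-)\le U_d(s)$ for all $s,d,d'$. For $C_i^+$ we separate four cases, writing $d=d_i$.

| | Waiting state $\ell$ | Run state $c$ |
|---|---|---|
| $i$ is a signal, so $d_{i-1}=0$ | Case 1 | Case 2 |
| $i$ is null, so $d_{i-1}=d+1$ | Case 3 | Case 4 |

*Case 1.* We have $U_d(1)\le\theta\le U_0(\ell)+\theta$. Since $(1-\alpha)\theta=\alpha$, this gives $C_i^+\ge0$.

*Case 2.* By (5.11), $U_d(c+1)\le N(c+1)\le U_0(c)+\theta$. Again $C_i^+\ge0$.

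*Case 3.* We have $U_d(1)\ge M_1\ge M(\ell)\ge U_{d+1}(\ell)$. Hence $C_i^+\le\alpha$.

*Case 4.* Both $M$ and $N$ are nondecreasing in $c$, and $\Gamma(c)\ge0$. So $U_d(c+1)\ge U_d(c)\ge U_{d+1}(c)$, and again $C_i^+\le\alpha$.

In Cases 3 and 4, (5.13) gives

$$\alpha_iC_i^++(1-\alpha_i)C_i^-\ge(1-\alpha)\alpha_i+\alpha\alpha_i=\alpha_i.$$

Since $C_i^-\ge0$, linear interpolation shows that every null $i$ satisfies

$$xC_i^++(1-x)C_i^-\ge x\qquad\text{for }0\le x\le\alpha_i.\tag{5.14}$$

**Control at discoveries.** Let $\sigma=n\wedge T_k$. The event $\{i\le\sigma\}$ is determined by the decisions before $i$. Signals have nonnegative charges. So (C) and (5.14) give

$$E[V_\sigma]\le E\sum_{i\le\sigma}C_i=E[W_0-W_\sigma+\alpha R_\sigma].$$

Here $W_0\le(1-\alpha)M_0\le(1-\alpha)M_1\le\alpha$. If $R_\sigma<k$, the quantity in the last expectation is at most $\alpha+\alpha(k-1)$. If $R_\sigma=k$, then $s_\sigma$ is a run state, so $W_\sigma\ge(1-\alpha)M_1\ge W_0$. In both cases the quantity is at most $\alpha k$. Monotone convergence as $n\to\infty$ proves (ii).

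**Control at fixed times.** Assume (I). Adding rejections to the history never lowers a level, because $\beta_j$ is nonincreasing, $a_c\ge\beta_1$ is nondecreasing, and $\eta\le1$.

Fix a null $i\le n$ and condition on all other p-values. Let $x\le\alpha_i$ be the conditional probability of rejecting $i$. Let $R^+$ and $R^-$ be the values of $R_n$ when $i$ is rejected and when it is accepted. By induction, every rejection of the second history also occurs in the first. Hence $R^-\le R^+-1$.

The conditional expectation of $C_i/(R_n+1-\alpha)$ is

$$\begin{aligned}\frac{xC_i^+}{R^++1-\alpha}+\frac{(1-x)C_i^-}{R^-+1-\alpha}&\ge x\left(\frac{C_i^+}{R^++1-\alpha}+\frac{1-C_i^+}{R^+-\alpha}\right)\\&\ge x\left(\frac{\alpha}{R^++1-\alpha}+\frac{1-\alpha}{R^+-\alpha}\right)\ge\frac{x}{R^+}.\end{aligned}$$

The first step uses $C_i^-\ge0$ and (5.14). The second uses $C_i^+\le\alpha$. The third is convexity of $y\mapsto1/y$. The final expression is the conditional expectation of $X_i/(R_n\vee1)$.

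Sum over the nulls and add the nonnegative charges of the signals. This gives

$$FDR_n\le E\left[\frac{(1-\alpha)M_0+\alpha R_n}{1-\alpha+R_n}\right]\le\max\{M_0,\alpha\}\le\theta.$$

Finally, $K\le1/(1-\alpha)$ gives $M_0\le\eta\sum_j\beta_j/(1-\alpha)$. Under the stated condition on $\eta$, this is at most $\alpha$, which proves (iv). □

**Corollary 5.15** (Worst-case FDR). *Let*

$$\rho=\max\left\{\frac{M_1}{1+M_1},\ \frac{M_r}{r+M_r}\right\}.$$

*Suppose that $\delta\le\rho$ and $\beta_{j+1}/\beta_j\ge\rho/(1-\rho)$ for all $j$. Then the supremum of $FDR(k)$, over all $k$, all null sets and all distributions satisfying (C), equals $\rho$.*

*Proof.* Apply Theorem 5.5 with $\alpha=\rho$ for the upper bound, and (5.8) for the lower bound. □

### 5.3. Preserving long clusters.

To avoid splitting long clusters, [1] introduces a forgiving method, without a guarantee at level $\alpha$. Taking $0<\delta\le\alpha$ serves this purpose within Theorem 5.5.

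**Proposition 5.16.** *Let $\delta>0$. Suppose that the p-values on a fixed interval are i.i.d., independent of the past, with distribution function $F$. Assume $F(b)>0$ and $E[p/(1-p)]<\infty$. Then $\pi=\prod_{c\ge1}F(a_c)>0$. The expected number of separate runs of rejections in the interval is at most $1/\pi$, whatever its length.*

*Proof.* Every factor is positive, and

$$\sum_{c\ge r}(1-F(a_c))=\sum_{j\ge0}P\left(\frac p{1-p}>A+\delta j\right)<\infty.$$

So $\pi>0$. Since $a_c$ is nondecreasing, each run, from its first rejection in the interval, reaches the end with conditional probability at least $\pi$. The number of runs is therefore dominated by a geometric variable with mean $1/\pi$. □

## 6. Rate-Adaptive Testing

Assumption (C) in Theorem 5.5 cannot be replaced by (M). Repeat independently a block made of one signal with p-value 0 and $L$ identical uniform nulls. With probability at least $b$, all $L$ nulls are rejected. The limiting FDR is at least $bL/(1+bL)$, which tends to 1.

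Our second method therefore uses the overall discovery rate in place of the run length.

**Definition 6.1** (Rate-Adaptive method). For a probability measure $\nu$ on $(0,1]$, put

$$\Lambda(x)=\int y\,\mathbf 1\{y\le x\}\,\nu(dy),\qquad\alpha_i=\alpha\,\Lambda\left(\frac{R_{i-1}+1}{i}\right).$$

We measure power on the following *$(x,t)$-stream*. It starts with $H$ zeros, and the rest is divided into blocks of length $L$. Independently, each block has all its p-values equal to $t$ with probability $x$, and all equal to 1 otherwise. A method *detects* $(x,t)$ if its probability of rejecting every p-value below 1 tends to 1 as $H\to\infty$.

**Theorem 6.2.** *Let $0<\alpha<1$.*

*(a) Under (M), the Rate-Adaptive method has $FDR(k)\le\alpha$ for all $k$.*

*(b) Fix $L\ge1$, $0<x_1<\dots<x_J\le1$ and $0=t_0<t_1<\dots<t_J<1$. Put $S=\sum_j(t_j-t_{j-1})/x_j$. If $S<\alpha$, one Rate-Adaptive method detects all the pairs $(x_j,t_j)$. If $S>\alpha$, no online method with the guarantee in (a) does so.*

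*Proof.* (a) For $i\le T_k$ we have $\alpha_i\le\alpha\Lambda(k/i)$, and this bound is nonrandom. Hence

$$E[V_{T_k}]\le\alpha\sum_{i\ge1}\Lambda(k/i)=\alpha\int y\lfloor k/y\rfloor\,\nu(dy)\le\alpha k.$$

(b) Suppose $S<\alpha$. Choose increasing $y_j\in(0,x_j)$ with $\sum_j(t_j-t_{j-1})/y_j\le\alpha$. Give $\nu$ mass $(t_j-t_{j-1})/(\alpha y_j)$ at $y_j$, and put the remaining mass at 1. Then $\alpha\Lambda(y_j)\ge t_j$.

In stream $j$, let $Z_n$ count the values $t_j$ among the first $n$ entries after the zeros. The law of this process does not depend on $H$. By the strong law, $\inf_n(Z_n-y_jn)>-\infty$ almost surely. So, with probability tending to 1, $H+Z_n\ge y_j(H+n)$ for all $n\ge0$. On this event, induction shows that every level is at least $t_j$.

Now suppose $S>\alpha$. Choose $0\le w_j\le(t_j-t_{j-1})/x_j$ with $\alpha<\sum_jw_j\le1$. Let the first $H$ hypotheses be signals and all others be null. With probability $w_j$, present stream $j$. With the remaining probability, present $H$ zeros followed by ones.

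Each null has $P(p_i\le t_j)=\sum_{l\le j}w_lx_l\le t_j$, so (M) holds. Let $\pi_j$ be the probability of infinitely many rejections on stream $j$. At most $H$ rejections are true, so $FDR(k)\ge(1-H/k)\sum_jw_j\pi_j$. If every pair is detected, each $\pi_j$ tends to 1. Taking $H$ large and then $k$ large gives $FDR(k)>\alpha$. □

**Remark 6.3.** The boundary $S=\alpha$ does not involve $L$. Under arbitrary dependence, longer clusters do not help on these streams.

The corrected LOND rule of [2] has levels at most $i\beta_i$. These tend to 0 for nonincreasing summable $\beta$, so that rule detects no pair. It does control $FDR_n$, which we do not claim for the Rate-Adaptive method.

## 7. Numerical Study

The values below are evaluations of our formulas, not simulations. We take $\alpha=0.05$, $\delta=0$ and $\eta=1$, and consider the FDR at discoveries.

**Condition (3.1) is not sufficient.** Let $\beta_j=0.005\,(0.9)^{j-1}$, $r=2$ and $m=1.5$. The right side of (3.1) is about $1.95$, so the condition holds. However,

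$$M_2\ge A+\frac q{1-q}\ge A+\sum_{j\ge2}\beta_j>0.126.$$

By (5.8), some stream of independent p-values has $FDR(k)>0.059$ for all large $k$. Thus Theorem 5.4 of [1] is false as stated. The term $qK$ in (5.3) shows why: a cluster must also pay for the errors made in the gap after it.

**Condition (3.1) is not necessary.** Let $\beta_j=6\alpha/(\pi^2j^2)$. Euler's product gives $\prod_j(1-\beta_j)=\sin(\sqrt{6\alpha})/\sqrt{6\alpha}$, so $q\approx0.01945$. The table gives the upper limit on the cluster level $a$, to three decimals.

| $r$ | Condition (3.1) | Bound for any budget, from (8.2) with $h=r-2$ | Exact limit, Theorem 5.5 |
|---|---|---|---|
| 3 | 0.053 | 0.100 | 0.121 |
| 5 | 0.083 | 0.178 | 0.195 |
| 10 | 0.144 | 0.324 | 0.336 |
| 20 | 0.232 | 0.501 | 0.508 |

For $a=1/2$, condition (3.1) asks for $r\ge103$. The exact requirement is $r\ge20$. Raising $a$ or lowering $r$ keeps every rejection on every input, by the same induction used for fixed times in Section 5.

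## 8. Comparison with Budget Methods

The charges in Section 5 depend on the unknown null set, so they are not a budget. We now show that no budget could replace them.

**Theorem 8.1.** *Let $\delta=0$, $0<\alpha<1/2$ and $\theta=\alpha/(1-\alpha)$.*

*(a) If Cluster-Adaptive LBORD has a budget at level $\alpha$, then for $h=0,\dots,r-1$,*

$$B+b^{r-1-h}(A-B-h\theta)+q(1+\theta)\le\theta.\tag{8.2}$$

*In particular, a rule with $M_r=r\theta$ and $M_1<\theta$ has no budget.*

*(b) Let $r\ge2$, and let $\gamma$ be a positive, nonincreasing, summable sequence satisfying (5.6). There is a multiple $\beta=t\gamma$ for which condition (i) of Theorem 5.5 holds with some $A\ge(r-1)\theta$. With the same $\beta$ and $r$, a budget requires $A\le(2+\lceil\log_2r\rceil)\theta$.*

*Proof.* (a) Start with a zero, which puts the method in run state 1. Then choose the inputs adaptively, as follows.

- In run states $r-h\le c<r$, supply zeros.
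- In other run states, supply fresh uniforms.
- Once the run ends, supply fresh uniforms until one is rejected or $L$ have been accepted. In the latter case, supply a zero.

The method is then back in run state 1. Repeating this gives i.i.d. cycles. Let $q_L=1-\prod_{j=2}^{L+1}(1-\beta_j)$. The expected numbers of rejected uniforms and of rejected zeros per cycle are

$$v=B+b^{r-1-h}(A-B)+q_L,\qquad z=hb^{r-1-h}+1-q_L.$$

Charges are nonnegative, and each uniform has conditional expected charge at least its rejection probability. Over $n$ cycles this gives $nv\le w+\alpha(1+n(v+z))$. Letting $n\to\infty$ gives $v\le\theta z$, and letting $L\to\infty$ gives (8.2).

For $h=r-1$, (8.2) reads $A+q(1+\theta)\le r\theta$. This fails if $A+q(1+M_1)=r\theta$ and $M_1<\theta$.

(b) For $\beta=t\gamma$, put $e(t)=\theta-q(1+\theta)-B$. This function is continuous, equals $\theta$ at 0, and has a first zero $t_0<1/\gamma_1$. By the intermediate value theorem, some $t\in(0,t_0)$ satisfies

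$$e=b^{r-1}\big(e+(r-1)\theta\big).$$

Take $A=B+e+(r-1)\theta$. Then $u_1=B+e$ and $K=1+\theta$. Hence $M_1=\theta$ and $M_r=r\theta$, so (i) holds.

Suppose that odds $A'$ admit a budget with this $\beta$ and $r$. Since $e\le b^{r-1}r\theta$, inequality (8.2) gives

$$A'\le B+h\theta+b^hr\theta.$$

Here $B\le\theta$, so $b<1/2$. Take $h=\lceil\log_2r\rceil\le r-1$. □

The gap between linear and logarithmic growth in (b) occurs when isolated signals already use the whole error allowance. For other sequences the gain over budgets can be small, as the last row of the table shows.

## 9. Discussion

Some condition like (5.6) is needed. Take $\alpha=0.05$, $\delta=0$, $r=3$, $b=0.0497$, $A=0.157$ and $q\le10^{-6}$. Then (i) holds. In the blocks used for (5.8), replace the initial zeros by a zero, a uniform null, and a signal with p-value $b$. That signal is rejected exactly when the null before it is. A block then has on average $1+b$ true rejections and at least $b(1+A)$ false ones. The limiting FDR exceeds $0.051$. We do not have an exact criterion for sequences that drop this quickly.

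The nonrandom null set is also needed. If hypotheses may be chosen in response to earlier decisions and (8.2) fails, the stream in the proof of Theorem 8.1 violates FDR control.

For $\eta=1$ and $\sum_j\beta_j=\alpha$, our fixed-time bound is $\max\{\alpha,M_0\}$, which is at most $\alpha/(1-\alpha)$. We have not determined whether it can be lowered to $\alpha$. The results at discoveries hold for every $\eta$.

## 10. Conclusion

For a nonrandom null set, conditionally valid p-values and the parameter range of Theorem 5.5, Cluster-Adaptive LBORD controls the FDR at every discovery exactly when $M_1\le\theta$ and $M_r\le r\theta$. This corrects the theorem of [1] and permits levels that no budget can certify. Under independence, a small reduction of the initial levels extends the result to fixed times. Under arbitrary dependence, the Rate-Adaptive method keeps control at discoveries with levels that need not vanish.

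## 11. Acknowledgement

The cluster-adaptive method and the goal of preserving long clusters are due to Chen and Wang [1]. Wealth accounting and the offset $1-\alpha$ come from Foster and Stine [3], and outcome-dependent accounting in general form comes from [4]. Our fixed-time argument adapts the leave-one-out technique of [5, 6, 7]. Levels whose odds grow with the number of rejections appear in [3, 7, 12]. The function $\Lambda$ is a shape function of Blanchard and Roquain [11]. Mixtures like the one in Theorem 6.2 are a standard way to show that dependence corrections are sharp; see [13].
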